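\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\dd}{\,{\rm d}}

\title{How Far Smoothness Improves PAC-Bayesian Bounds\\ for Hostile Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent From a moment of order $q$ of the empirical risk and a prior mass exponent $d$, Alquier and Guedj derived an oracle inequality with exponent $1/(q+d)$, valid for dependent and heavy-tailed data. We determine how far it can be improved. For losses with $s$ bounded derivatives in a $k$-dimensional parameter, $q$ even and $sq<k$, the optimal exponent is obtained by replacing $d$ with $\min(d,k/s)(1-sq/k)$. The lower bound holds for every estimator, with stationary $q$-wise independent data. In particular, the original exponent is optimal without smoothness. For Lipschitz losses on the unit square and pairwise independent data, where the original method gives $n^{-1/4}$, we show that the minimax expected excess risk is asymptotic to $\sqrt{\log n/(16\pi n)}$. It is attained by penalizing a logarithmic energy. Empirical risk minimization loses exactly a factor $2$, and no posterior whose density decreases with the empirical risk does better.
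\end{abstract}

\section{Introduction}

PAC-Bayesian theory was built for independent observations and losses with exponential moments \citep{McA,Cat}. In that setting the complexity of a posterior is its Kullback-Leibler divergence from the prior, and the number of parameters has no effect on the exponent of the rate $n^{-1/2}$.
\medskip

Extending an argument of \citet{Beg}, \citet{AG} showed that a single moment of the empirical risk is enough to obtain a bound. For time series they only need the mixing coefficients between two individual observations, a type of condition also used by \citet{SHS}. The cost is a polynomial divergence, and a rate that deteriorates with the dimension: their two-parameter example already has rate $n^{-1/4}$. It is natural to ask whether this cost comes from the method or from the data.
\medskip

Three lines of work bear on this question.
\begin{itemize}
\item The change of measure has been refined for many $f$-divergences \citep{OH,LFG}. Kullback-Leibler bounds are available when the dependence on the whole past is controlled \citep{ACN}. See \citet{Alq} for a survey.
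\item For independent data, regularity of the loss in the parameter has been exploited through integral probability metrics \citep{Amit}, smoothed divergences \citep{LN}, and Poincar\'e and log-Sobolev inequalities \citep{Had}.
\item In parametric statistics, it is classical to pass from pointwise moments to a supremum by chaining or by Sobolev's inequality, when the order of the moment exceeds the dimension \citep{IH,Han,Yos}.
\end{itemize}
We are not aware of minimax rates in the remaining regime, where too few moments are controlled. This paper provides them. The upper bounds take only a few lines, and our main contributions are the lower bounds and an exact constant.
\medskip

We now fix the notation and give the PAC-Bayesian inequality whose optimality we study. Let $\Theta=[0,1]^k$. The prior is the uniform distribution, denoted by $\lambda$ since we shall need the number $\pi$. The observations are $Z_1,\dots,Z_n$. The loss $\ell(\theta,z)$ is measurable, and continuous in $\theta$. Put
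$$
r_n(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Z_i),\qquad R=\E[r_n],\qquad \Delta=R-r_n,
$$
and assume that $R$ is continuous. The excess risk of a distribution $\rho$ on $\Theta$ is $\Ex(\rho)=\int R\dd\rho-\min R$. An \emph{estimator} is a distribution $\hat\rho$ computed from the sample. It may depend on the loss, and it may be a Dirac mass. ERM denotes the Dirac mass at a minimizer of $r_n$. We write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$ and $\mathcal K$ for the Kullback-Leibler divergence.

\begin{dfn}
For an integer $s\geq0$ and $q>1$, let
$$
\mathcal M_{s,q}=\sum_{|\beta|\leq s}\int\E\bigl|\partial^\beta\Delta(\theta)\bigr|^q\lambda({\rm d}\theta),
\qquad
\kappa=\frac1q-\frac sk,
$$
where derivatives are taken in the weak sense.
\end{dfn}

\begin{thm}\label{pac}
Fix $\delta\in(0,1)$ and a positive $\eta\geq(\mathcal M_{s,q}/\delta)^{1/q}$. There is a constant $C_0=C_0(k,s,q)$ such that, with probability at least $1-\delta$, every distribution $\rho$ satisfies
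$$
\left|\int\Delta\dd\rho\right|\leq C_0\,\eta\,H(\rho),
\qquad
H(\rho)=
\begin{cases}
\|{\rm d}\rho/{\rm d}\lambda\|_p,\quad p=\frac1{1-\kappa},&\text{if }\kappa>0,\\[2pt]
(1+\mathcal K(\rho,\lambda))^{1-1/q}&\text{if }\kappa=0,\\[2pt]
1&\text{if }\kappa<0.
\end{cases}
$$
In the first two cases $H(\rho)=\infty$ when $\rho$ has no density.
\end{thm}

For $s=0$ this is Theorem 1 of \citet{AG}, and the case $\kappa<0$ is the classical argument mentioned above. Between the two, smoothness lowers the order $p$ of the divergence without requiring higher moments. For example, with $k=2$ and $s=1$, covariance bounds alone yield the square root of the Kullback-Leibler divergence.

\begin{proof}[Proof of Theorem \ref{pac}]
By Markov's inequality, the norm of $\Delta$ in the Sobolev space $W^{s,q}$ is at most $\eta$ with probability at least $1-\delta$. On this event, the embeddings of Sobolev and Trudinger \citep[Theorems 4.12 and 8.27]{AF} give, in the three cases respectively,
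\begin{equation}\label{embed}
\|\Delta\|_{1/\kappa}\leq C_0\eta,\qquad
\int\exp\left[\left(\frac{|\Delta|}{C_0\eta}\right)^{\frac q{q-1}}\right]{\rm d}\lambda\leq{\rm e},\qquad
\sup|\Delta|\leq C_0\eta .
\end{equation}
The first case follows by H\"older's inequality, and the third is immediate. In the second, the Donsker-Varadhan inequality gives
$\int(|\Delta|/(C_0\eta))^{q/(q-1)}\dd\rho\leq1+\mathcal K(\rho,\lambda)$, and Jensen's inequality concludes.
\end{proof}

Section \ref{sec-upper} bounds the moments and derives oracle inequalities. Section \ref{sec-lower} proves that no estimator improves their exponents (Theorem \ref{exponent}). Section \ref{sec-plane} finds the exact minimax risk for two parameters, together with an optimal estimator (Theorem \ref{plane}).

\section{Moments and oracle inequalities}\label{sec-upper}

Each $\partial^\beta\Delta(\theta)$ is a centered empirical mean, so $\mathcal M_{s,q}$ is as easy to bound as $\mathcal M_{0,q}$. Observations are called \emph{$q$-wise independent} if any $q$ of them are independent. For a stationary process, let $\alpha_j$ be the $\alpha$-mixing coefficient between $\sigma(Z_0)$ and $\sigma(Z_j)$, as in \citet{AG}.

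\begin{prop}\label{moments}
Assume that $|\partial^\beta\ell(\cdot,z)|\leq F(z)$ almost everywhere, for all $z$ and $|\beta|\leq s$.
\begin{enumerate}
\item[(i)] If $F=1$, $q$ is even and the observations are $q$-wise independent, then $\mathcal M_{s,q}\leq C(k,s,q)\,n^{-q/2}$.
\item[(ii)] If the process is stationary and $m>2$, then
$$
\mathcal M_{s,2}\leq\frac8n\binom{k+s}{k}\bigl(\E F(Z_0)^m\bigr)^{2/m}\sum_{j\in\mathbb Z}\alpha_j^{1-2/m}.
$$
\end{enumerate}
\end{prop}

\begin{proof}
In (i), expanding the $q$-th power shows that the moment is the same as for independent observations, for which the bound is standard. In (ii), expand the variance and use $|{\rm Cov}(U,V)|\leq8\,\alpha(\sigma(U),\sigma(V))^{1-2/m}(\E|U|^m\,\E|V|^m)^{1/m}$ \citep{Dou}.
\end{proof}

We keep the complexity condition of \citet[Assumption 2]{AG}, on the range of $\gamma$ where it can hold.

\begin{assum}\label{mass}
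For some $d>0$ and all $\gamma\in(0,1]$, $\lambda\{R\leq\min R+\gamma\}\geq\gamma^d$.
\end{assum}

Let $\hat\rho_n$ minimize $\int r_n\dd\rho+C_0\eta H(\rho)$. This estimator does not depend on $d$. For $\kappa>0$ it belongs to the family computed in Section 4 of \citet{AG}: its density is proportional to $[\bar r-r_n]_+^{1/\kappa-1}$, where $\bar r$ solves $\|[\bar r-r_n]_+\|_{1/\kappa}=C_0\eta$.

\begin{prop}\label{oracle}
Let $\eta\leq1$ be as in Theorem \ref{pac}. The following hold with probability at least $1-\delta$, with $C=C(k,s,q,d)$.
\begin{enumerate}
\item[(i)] Under Assumption \ref{mass}, $\Ex(\hat\rho_n)$ is at most $C\eta^{1/(1+d\kappa)}$ if $\kappa>0$, at most $C\eta[\log({\rm e}/\eta)]^{1-1/q}$ if $\kappa=0$, and at most $C\eta$ if $\kappa<0$.
\item[(ii)] If $s\geq1$, $\kappa>0$ and $|\partial^\beta\ell|\leq1$ for $|\beta|\leq s$, then the ERM has excess risk at most $C\eta^{sq/k}$, without Assumption \ref{mass}.
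\end{enumerate}
\end{prop}

For instance, take a heavy-tailed mixing series and a Lipschitz loss with $k=d=3$. The rate $(n\delta)^{-1/5}$ of \citet[Theorem 3]{AG} becomes $(n\delta)^{-1/3}$.

\begin{proof}[Proof of Proposition \ref{oracle}]
(i) Applying Theorem \ref{pac} to $\hat\rho_n$ and to any $\rho$ gives $\Ex(\hat\rho_n)\leq\Ex(\rho)+2C_0\eta H(\rho)$. Let $\rho$ be uniform on $\{R\leq\min R+\gamma\}$. Then $\Ex(\rho)\leq\gamma$, and $H(\rho)$ is at most $\gamma^{-d\kappa}$, $(1+d\log(1/\gamma))^{1-1/q}$ or $1$, respectively. Take $\gamma=\eta^{1/(1+d\kappa)}$ if $\kappa>0$ and $\gamma=\eta$ otherwise.

(ii) On a cube of side $h$ contained in $\Theta$, the function $\Delta$ is within $Ch^s$ of a polynomial of degree less than $s$. Equivalence of norms on such polynomials, after rescaling, gives
$\sup|\Delta|\leq C(h^s+h^{-k\kappa}\|\Delta\|_{1/\kappa})$.
Use \eqref{embed} and take $h=\eta^{q/k}$. The excess risk of the ERM is at most $2\sup|\Delta|$.
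\end{proof}

\section{Optimality of the exponents}\label{sec-lower}

In this section $q\geq2$ is even. Put $\eta_n=n^{-1/2}\delta^{-1/q}$ and $d_*=\min(d,k/s)$, with $d_*=d$ if $s=0$. Define
$$
\gamma_n=\eta_n^{\frac1{1+d_*\kappa_+}}=\left(\frac1{n^{q/2}\delta}\right)^{\frac1{q+d_*(1-sq/k)_+}}.
$$
Given a loss, call a law of the observations \emph{admissible} if they come from a stationary $q$-wise independent process and Assumption \ref{mass} holds.

\begin{thm}\label{exponent}
There are $c,C>0$ depending only on $(k,s,q,d)$, and $\delta_0=\delta_0(q)>0$, such that the following hold whenever $n^{-q/2}\leq\delta\leq\delta_0$.
\begin{enumerate}
\item[(i)] Let $sq\neq k$. For every loss with $|\partial^\beta\ell|\leq1$ for $|\beta|\leq s$, some estimator satisfies $\mathbb P(\Ex(\hat\rho)>C\gamma_n)\leq\delta$ under all admissible laws. If $sq=k$, this holds with $\gamma_n$ multiplied by $[\log({\rm e}/\eta_n)]^{1-1/q}$.
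\item[(ii)] There is a loss with $|\partial^\beta\ell|\leq1$ for $|\beta|\leq s$ such that every estimator satisfies $\mathbb P(\Ex(\hat\rho)\geq c\gamma_n)>\delta$ under some admissible law. This law can be taken $(q+1)$-wise independent.
\end{enumerate}
\end{thm}

For $s=0$, the theorem shows that the exponent $1/(q+d)$ is optimal, jointly in $n$ and $\delta$, even for bounded losses. The processes in (ii) have $\alpha_j=0$ for all $j\neq0$, so no condition on the decay of these coefficients can improve the exponents for $q=2$.

The theorem also says how much independence a parametric model needs. For Lipschitz losses, fixed $\delta\leq\delta_0$ and no prior mass condition, the optimal rate is $n^{-1/2}$ if $q>k$ and $n^{-q/(2k)}$ if $q<k$. Pairwise independent data thus give the rate $n^{-1/k}$ in every dimension $k\geq3$.

\begin{coro}
Let $\kappa>0$ and $\delta\leq\delta_0$. Over the losses and laws of Theorem \ref{exponent} with $d\leq k/s$, the bound $C\eta_nH(\rho)$ of Theorem \ref{pac} fails if $p$ is replaced by any $p'\in(1,p)$. It also fails if $H(\rho)$ is replaced by any power of $1+\mathcal K(\rho,\lambda)$.
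\end{coro}

\begin{proof}
Otherwise the proof of Proposition \ref{oracle}(i) would give an excess risk $o(\gamma_n)$ as $n\to\infty$.
\end{proof}

The lower bound rests on the fact that signs with limited independence can imitate a biased coin. Let $B_\varepsilon$ be the law of $N$ independent signs of mean $\varepsilon$. The combination of duality and hypercontractivity below is borrowed from work on limited independence, see \citet{OZ}. Related tail estimates are in \citet{BS}.

\begin{prop}\label{coin}
Let $\varepsilon\in[0,1]$ and $0<w\leq\frac12{\rm e}^{-q}(1+N\varepsilon^2)^{-q/2}$. There is a probability $\nu$ on $\{-1,1\}^N$ such that, under $wB_\varepsilon+(1-w)\nu$, any $q+1$ coordinates are independent and uniform.
\end{prop}

\begin{proof}
A polynomial $f$ of degree at most $q$ satisfies $\|f\|_{L^2(B_0)}\leq{\rm e}^q\|f\|_{L^1(B_0)}$ \citep[Theorem 9.22]{OD}. By its Fourier expansion and the Cauchy-Schwarz inequality,
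$$
\left|\int f\dd B_\varepsilon\right|=\Bigl|\sum_{|I|\leq q}\hat f(I)\varepsilon^{|I|}\Bigr|
\leq(1+N\varepsilon^2)^{q/2}\|f\|_{L^2(B_0)}\leq\frac{\|f\|_{L^1(B_0)}}{2w}.
$$
The Hahn-Banach theorem provides $g$ with $|g|\leq1/(2w)$ and $\int fg\dd B_0=\int f\dd B_\varepsilon$ for all such $f$. The measure $2wB_\varepsilon+(1-2wg)B_0$ is then nonnegative, and it agrees with $B_0$ on polynomials of degree at most $q$. Average it with its image under $z\mapsto-z$. As $q+1$ is odd, the result agrees with $B_0$ up to degree $q+1$. It also dominates $wB_\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exponent}]
Part (i) follows from Propositions \ref{moments} and \ref{oracle}, with $\eta$ a constant multiple of $\eta_n$. If $\eta>1$ the claim is trivial since $\Ex\leq2$. If $\kappa>0$ and $d>k/s$, use the ERM and note that $1+\kappa k/s=k/(sq)$. Otherwise use $\hat\rho_n$. We turn to (ii).
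\medskip

\noindent\emph{The model.} Split $\Theta$ into $K=h^{-k}$ cubes of side $h\leq1/2$. Fix $\psi\in C_c^\infty((0,1)^k)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[1/4,3/4]^k$. Let $\psi_a$ be its rescaled copy on cube $a$. For $z\in\{-1,1\}^K$ put
$$
\ell(\theta,z)=-c_0h^s\sum_{a=1}^Kz_a\psi_a(\theta),\qquad \frac1{c_0}=\max_{|\beta|\leq s}\sup|\partial^\beta\psi|.
$$
This loss satisfies the derivative bounds. Set $\delta_0=2^{-q/2}/(32{\rm e}^q)$, $c_1=\frac12(32{\rm e}^q)^{-1/q}$, and
$$
G=\min\Bigl\{c_0h^s,\ c_0c_1\eta_nh^{-k\kappa},\ (h/2)^{k/d}\Bigr\},\qquad
\varepsilon=\frac G{c_0h^s},\qquad w=\frac{8\delta}{K-1}.
$$
Then $\varepsilon\leq\min(1,c_1\eta_nK^{1/q})$. With $A=(K/(32{\rm e}^q\delta))^{2/q}\geq2$, this gives $1+2n\varepsilon^2\leq1+A/2\leq A$. Since $w\leq16\delta/K=\frac12{\rm e}^{-q}A^{-q/2}$, Proposition \ref{coin} applies with $N=2n$.

View a block of $2n$ observations as the rows of a $2n\times K$ array. Under $P_a$ the columns are independent, column $a$ has law $B_\varepsilon$, and the others have law $wB_\varepsilon+(1-w)\nu$. The rows are then identically distributed and $(q+1)$-wise independent, and the risk is $-G\psi_a$. Assumption \ref{mass} holds: for $\gamma\geq G$ the sublevel set is $\Theta$, and for $\gamma<G$ its mass is at least $(h/2)^k\geq G^d$.
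\medskip

\noindent\emph{Two indistinguishable minima.} Let $Q_{ab}=Q_{ba}$ be the law with independent columns in which columns $a$ and $b$ follow $B_\varepsilon$ and the others follow $\nu$. Then
$$
P_a\geq w(1-w)^{K-2}\sum_{b\neq a}Q_{ab}.
$$
Write $\Ex_a$ for the excess risk under $P_a$. Since $\psi_a+\psi_b\leq1$, we have $\Ex_a(\rho)+\Ex_b(\rho)\geq G$ for every $\rho$. Grouping the terms $(a,b)$ and $(b,a)$, we find that any estimator based on the block satisfies
\begin{equation}\label{block}
\frac1K\sum_aP_a\bigl(\Ex_a(\hat\rho)\geq G/2\bigr)\geq w(1-w)^{K-2}\,\frac{K-1}2\geq4\delta(1-8\delta)\geq2\delta.
\end{equation}

\noindent\emph{Stationarity.} Concatenate independent blocks of law $P_a$, and shift the sequence by an independent uniform integer in $\{0,\dots,2n-1\}$. The process is stationary. Given the shift, any $q+1$ terms are independent with the same fixed marginal, so this also holds unconditionally. With probability $(n+1)/(2n)>1/2$, the times $1,\dots,n$ fall in one block. Applying \eqref{block} for each such shift gives an $a$ for which $\mathbb P(\Ex_a(\hat\rho)\geq G/2)>\delta$.
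\medskip

\noindent\emph{Choice of $h$.} If $\kappa\leq0$, take $h=1/2$, so that $G\geq c\eta_n$. If $\kappa>0$, take $1/h=\lceil2\gamma_n^{-d_*/k}\rceil$. Up to constants, the three terms defining $G$ are then $\gamma_n^{d_*s/k}$, $\eta_n\gamma_n^{-d_*\kappa}=\gamma_n$ and $\gamma_n^{d_*/d}$. Each is at least $\gamma_n$, because $\gamma_n\leq1$.
\end{proof}

\section{The exact minimax risk for two parameters}\label{sec-plane}

We now take $k=q=2$ and $s=1$, a critical case in which Theorem \ref{exponent} leaves a logarithmic gap. Let $\mathcal L$ be the class of losses, on arbitrary sample spaces, that are bounded by $1$ and $1$-Lipschitz in $\theta\in[0,1]^2$ for the Euclidean norm. Let $\mathcal P_n$ be the set of laws of $n$ identically distributed, pairwise independent observations.

Call an estimator \emph{monotone} if it is an ERM, or if it has a density that is a nonincreasing function of $r_n(\theta)$. This function may depend on the sample. Gibbs posteriors and the posteriors of \citet{AG} with prior $\lambda$ are monotone, however they are tuned.

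\begin{thm}\label{plane}
As $n\to\infty$,
$$
\sup_{\ell\in\mathcal L}\ \inf_{\hat\rho}\ \sup_{P\in\mathcal P_n}\E\,\Ex(\hat\rho)\sim\sqrt{\frac{\log n}{16\pi n}}.
$$
If the infimum is restricted to monotone estimators, the left-hand side is asymptotic to $\sqrt{\log n/(4\pi n)}$, and the ERM attains this value.
\end{thm}

For independent observations chaining gives $O(n^{-1/2})$, so the logarithm is due to dependence alone. The order $\sqrt{\log n/n}$ and the constant $1/(4\pi)$ also occur in planar optimal matching \citep{AKT,AST}. There, random points are tested against functions. Here, random functions are evaluated at points.

\subsection{An optimal aggregation distribution}

We use a truncated Green function, in the spirit of the inequality of \citet{BG}. Put $h=n^{-1/2}$ and $b=(\log n)^{-1/4}$, with $n$ large enough that $h<b\leq1$. Define the vector field
$$
V(y)=-\frac y{2\pi|y|^2}\left(\min\Bigl\{1,\frac{|y|^2}{h^2}\Bigr\}-\frac{|y|^2}{b^2}\right)\mathbf 1\{|y|\leq b\}.
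$$
Let $V_\theta=V(\cdot-\theta)$ and $V_\rho=\int V_\theta\,\rho({\rm d}\theta)$. In this subsection, norms and inner products are those of $L^2([-b,1+b]^2)$. For every $\theta\in\Theta$, polar coordinates give
$$
J:=\|V_\theta\|^2\leq\frac1{2\pi}\Bigl(\frac14+\log\frac bh\Bigr)\leq\frac{1+\log n}{4\pi}.
$$

\begin{dfn}
Let $\sigma=(nJ)^{-1/2}$, and let $\tilde\rho_n$ minimize $\int r_n\dd\rho+\frac\sigma2\|V_\rho\|^2$ over all distributions on $\Theta$.
\end{dfn}

A minimizer exists by weak compactness. The penalty is a logarithmic energy, truncated at the scales $h$ and $b$. Thus $\tilde\rho_n$ is a truncated version of the equilibrium measure in an external field proportional to $r_n$ \citep{ST}.

\begin{proof}[Proof of the upper bounds in Theorem \ref{plane}]
Extend $\ell(\cdot,z)$ to $\mathbb R^2$ by composing it with the projection onto $\Theta$. It remains bounded by $1$ and $1$-Lipschitz. By pairwise independence,
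$$
\E\|\Delta\|^2\leq\frac{(1+2b)^2}n,\qquad\E\|\nabla\Delta\|^2\leq\frac{(1+2b)^2}n.
$$
The field $V$ is Lipschitz and compactly supported, and
$$
-{\rm div}\,V(y)=\frac{\mathbf 1\{|y|\leq h\}}{\pi h^2}-\frac{\mathbf 1\{|y|\leq b\}}{\pi b^2}.
$$
Hence $\langle\nabla\Delta,V_\theta\rangle$ is the mean of $\Delta$ on the disc of radius $h$ around $\theta$, minus its mean on the disc of radius $b$. In particular it is centered. Since $\Delta$ is $2$-Lipschitz,
\begin{equation}\label{green}
\sup_{\theta\in\Theta}\bigl|\Delta(\theta)-\langle\nabla\Delta,V_\theta\rangle\bigr|\leq W:=2h+\frac{\|\Delta\|}{\sqrt\pi\,b},
\qquad\E W=o\left(\sqrt{\frac{\log n}n}\right).
\end{equation}

Fix a minimizer $\theta^*$ of $R$. The excess risk of the ERM is at most $\sup\Delta-\Delta(\theta^*)$. By \eqref{green}, its expectation is at most $(1+2b)\sqrt{J/n}+\E W$, which is the claimed bound.

For $\tilde\rho_n$, differentiating the criterion along the segment toward the Dirac mass at $\theta^*$ gives
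$$
\int r_n\dd\tilde\rho_n-r_n(\theta^*)\leq\sigma\langle V_{\tilde\rho_n},V_{\theta^*}-V_{\tilde\rho_n}\rangle
=\sigma\Bigl(\frac J4-\|U\|^2\Bigr),
$$
where $U=V_{\tilde\rho_n}-V_{\theta^*}/2$. Adding $\int\Delta\dd\tilde\rho_n-\Delta(\theta^*)$ and using \eqref{green},
\begin{align*}
\Ex(\tilde\rho_n)
&\leq\frac{\sigma J}4-\sigma\|U\|^2+\langle\nabla\Delta,U\rangle-\frac12\langle\nabla\Delta,V_{\theta^*}\rangle+2W\\
&\leq\frac{\sigma J}4+\frac{\|\nabla\Delta\|^2}{4\sigma}-\frac12\langle\nabla\Delta,V_{\theta^*}\rangle+2W.
\end{align*}
The third term is centered. Therefore
$$
\E\,\Ex(\tilde\rho_n)\leq\frac{1+(1+2b)^2}4\sqrt{\frac Jn}+2\E W\leq(1+o(1))\sqrt{\frac{\log n}{16\pi n}},
$$
uniformly in $\ell$ and $P$.
\end{proof}

\subsection{A pairwise independent sample with a false minimum}

For the preceding proof to be tight, $\Delta$ must resemble a Green function with a random pole, and the losses must have slope $1$ almost everywhere. Sine waves do not have this last property, so we use triangle waves. Their frequencies are chosen so that their odd harmonics cover each lattice point at most once.
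\medskip

Fix $\omega\in(0,1/2)$ and an integer $L>8$. All limits below are taken as $n\to\infty$ with $\omega$ and $L$ fixed. Put $T=n^{1/2-\omega}$. Consider the nonzero $\xi\in\mathbb Z^2$ with $|\xi|\leq T$ whose coordinates have no common odd prime factor. Let $\Xi$ contain one vector from each such pair $\pm\xi$. Define
$$
\tau(t)=\frac14-{\rm dist}(t,\mathbb Z),\qquad S=\sum_{\xi\in\Xi}\frac1{|\xi|^2},\qquad
\Phi(y)=\frac4S\sum_{\xi\in\Xi}\frac{\tau(\xi\cdot y)}{|\xi|^2}.
$$
Note that $\tau(t+1/2)=-\tau(t)$ and $|\Phi|\leq\Phi(0)=1$.

\begin{prop}\label{lattice}
We have $S=\frac8\pi\log T+O(1)$, and $|\Phi(y)|\leq C/(S\,{\rm dist}(y,\mathbb Z^2))$ for an absolute constant $C$.
\end{prop}

\begin{proof}
Write $e(t)={\rm e}^{2\pi{\rm i}t}$. Then $\tau(t)=\pi^{-2}\sum_jj^{-2}e(jt)$, where $j$ runs over the odd integers of both signs. The vectors $j\xi$, with $j$ odd and $\xi\in\Xi$, are distinct, because $|j|$ is the odd part of the greatest common divisor of their coordinates. They include every nonzero lattice point of norm at most $T$. The others satisfy
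$$
\sum_{|j\xi|>T}|j\xi|^{-2}\leq C\sum_{\xi\in\Xi}\frac1{T|\xi|}=O(1).
$$
Consequently, uniformly in $y$,
$$
\frac{\pi^2S}4\Phi(y)=\sum_{\zeta\in\mathbb Z^2}g(\zeta)e(\zeta\cdot y)+O(1),\qquad
g(\zeta)=\frac{\mathbf 1\{0<|\zeta|\leq T\}}{|\zeta|^2}.
$$
At $y=0$ the sum is $2\pi\log T+O(1)$, which gives $S$. Next, multiplying the sum by $1-e(y_i)$, for $i=1$ or $2$, replaces $g$ with its first difference in direction $i$. This difference is $O((1+|\zeta|)^{-3})$, except at $O(T)$ boundary points where it is $O(T^{-2})$. Its absolute sum is thus $O(1)$. Finally, $\max_i|1-e(y_i)|\geq{\rm dist}(y,\mathbb Z^2)$.
\end{proof}

An observation is a pair $(x,y)$ consisting of a label $x=(\xi,i)\in\Xi\times\{0,\dots,L-1\}$ and a sign $y$. The loss is
$$
\ell(\theta,(x,y))=-\frac y{|\xi|}\,\tau\Bigl(\xi\cdot\theta-\frac i{2L}\Bigr),
$$
and it belongs to $\mathcal L$. Put $I_i=[\frac i{2L},\frac{i+1}{2L})+\mathbb Z$ and
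$$
\chi_x(u)=\mathbf 1\{\xi\cdot u\in I_i\}-\mathbf 1\{\xi\cdot u\in I_i+1/2\}.
$$
The Fourier series of $\chi_x$ is supported on the odd multiples of $\xi$. For a given $\xi$, the functions $\chi_{(\xi,i)}$ are nonzero on disjoint sets. Hence
\begin{equation}\label{orth}
\int\chi_x\dd\lambda=0,\qquad\int\chi_x\chi_{x'}\dd\lambda=\frac{\mathbf 1\{x=x'\}}L.
\end{equation}
Define label probabilities and amplitudes by
$$
w_x=\frac1{LS|\xi|^2},\qquad a_x=(1-\omega)\sqrt{\frac L{nw_x}}.
$$
Let $N_x$ be the smallest even integer at least $(1+\omega)nw_x$, and put $c_x=(N_x-1)a_x^2/L$. We have $nw_x\geq n^{2\omega}/(LS)\to\infty$. So $\max_xa_x\to0$, and $\max_xc_x\leq1-\omega$ for large $n$.
\medskip

Given $u,v\in\Theta$, generate the sample as follows.
\begin{enumerate}
\item Independently for each label $x$, put $m_x=a_x(\chi_x(u)+\chi_x(v))$ and draw $N_x/2$ independent pairs of signs with probabilities
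$$
\tfrac14\bigl[(1+m_xy)(1+m_xy')-c_xyy'\bigr],\qquad y,y'\in\{-1,1\}.
$$
These are nonnegative for large $n$. Shuffle the $N_x$ signs uniformly to form the list of $x$.
\item Draw $X_1,\dots,X_n$ independently with law $(w_x)$, and independently of the lists.
\item Let $Y_t$ be the next unread sign in the list of $x=X_t$. If none is left, use a fresh independent sign of mean $a_x\chi_x(v)$.
\end{enumerate}
Let $P_v$ be the law of the observations $Z_t=(X_t,Y_t)$ when $v$ is fixed and $u\sim\lambda$. Let $\mathcal G$ be the event that no fresh sign is needed. It depends only on the labels, and Chernoff's bound gives
$\mathbb P(\mathcal G^c)\leq\sum_x\exp(-\omega^2nw_x/3)\to0$.
On $\mathcal G$, the construction is symmetric in $u$ and $v$. Yet only $v$ affects the risk.

\begin{prop}\label{sample}
For large $n$ and every $v$, we have $P_v\in\mathcal P_n$. The risk $R_v$ under $P_v$ satisfies
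\begin{equation}\label{risk}
\sup_\theta\bigl|R_v(\theta)+D\,\Phi(\theta-v)\bigr|\leq\frac{2D}L,
\end{equation}
where
$$
D=\frac{1-\omega}4\sqrt{\frac Sn}\sim(1-\omega)\sqrt{1-2\omega}\,\sqrt{\frac{\log n}{4\pi n}}.
$$
\end{prop}

\begin{proof}
Given $u$, the two signs of a pair have mean $m_x$ and covariance $-c_x$. After shuffling, two distinct entries of the list have covariance $-c_x/(N_x-1)=-a_x^2/L$.

Now average over $u$, using \eqref{orth}. Each entry has mean $a_x\chi_x(v)$. Two entries of the same list have covariance ${\rm Var}(m_x)-a_x^2/L=0$. Entries of different lists have covariance ${\rm Cov}(m_x,m_{x'})=0$. Uncorrelated signs are independent. So, given all the labels, any two of the $Y_t$ are independent, and the law of $Y_t$ depends only on $X_t$. Since the labels are i.i.d., $P_v\in\mathcal P_n$.

As $w_xa_x=4D/(S|\xi|)$, the risk is
$$
R_v(\theta)=-\frac{4D}S\sum_{\xi\in\Xi}\frac1{|\xi|^2}\sum_{i=0}^{L-1}\chi_{(\xi,i)}(v)\,\tau\Bigl(\xi\cdot\theta-\frac i{2L}\Bigr).
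$$
The inner sum has a single nonzero coefficient. Since $\tau(t+1/2)=-\tau(t)$, it equals $\tau\bigl(\xi\cdot\theta-\lfloor2L\,\xi\cdot v\rfloor/(2L)\bigr)$. This is within $1/(2L)$ of $\tau(\xi\cdot(\theta-v))$, which proves \eqref{risk}. The equivalent of $D$ follows from Proposition \ref{lattice}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{plane}]
\emph{Arbitrary estimators.} Draw $u$ and $v$ independently from $\lambda$, and put $\varrho={\rm dist}(u-v,\mathbb Z^2)$. In dimension two, $\E(1/\varrho)<\infty$. For any $\theta$, one of $\theta-u$ and $\theta-v$ is at distance at least $\varrho/2$ from $\mathbb Z^2$. By Proposition \ref{lattice},
$$
\Phi(\theta-u)+\Phi(\theta-v)\leq1+\frac{2C}{S\varrho}.
$$
Write $\Ex_v$ for the excess risk associated with $R_v$, so that $\Ex_v(\rho)\geq\int R_v\dd\rho-R_v(v)$. Using \eqref{risk} four times, we obtain for every $\rho$
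$$
\Ex_u(\rho)+\Ex_v(\rho)\geq D\Bigl(1-\frac8L-\frac{2C}{S\varrho}\Bigr).
$$
The event $\mathcal G$ is independent of $(u,v)$. On it, the joint law of $u$, $v$ and the sample is invariant under exchanging $u$ and $v$. Every estimator therefore satisfies
$$
\E\,\Ex_v(\hat\rho)\geq\frac12\E\bigl[(\Ex_u(\hat\rho)+\Ex_v(\hat\rho))\mathbf 1_{\mathcal G}\bigr]
\geq\frac D2\Bigl(1-\frac8L-o(1)\Bigr).
$$
The supremum over $v$ is at least this average. Let $n\to\infty$, then $L\to\infty$ and $\omega\to0$.
\medskip

\noindent\emph{Monotone estimators.} We make the true minimum narrower and slightly shallower than the false one. Run the construction with every $\chi_x(v)$ replaced by $0$. The sample is still pairwise independent, and the risk of $\ell$ vanishes. Let $\theta_0$ be the center of $\Theta$, put $D'=(1-\omega)(1-8/L)D$, and use the loss
$$
\ell'(\theta,z)=(1-\omega)\ell(\theta,z)-(D'-\omega|\theta-\theta_0|)_+ .
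$$
It belongs to $\mathcal L$ for large $n$. Write $r_n'$, $R'$ and $\Delta'$ for the associated quantities. The risk $R'$ has minimum $-D'$, and it vanishes outside the disc $B$ of center $\theta_0$ and radius $D'/\omega$. So $\Ex(\rho)\geq D'(1-\rho(B))$, and $\lambda(B)=O(\log n/n)$.

We first bound $r_n'$ from below on $B$. This disc has an $n^{-1/2}$-net of $O(\log n)$ points. At each of them, $\E|\Delta'(\theta)-\Delta'(\theta_0)|^2\leq|\theta-\theta_0|^2/n=O(\log n/n^2)$. Also $\E\Delta'(\theta_0)^2\leq1/n$, and $\Delta'$ is $2$-Lipschitz. Hence $\E\sup_B|\Delta'|=O(n^{-1/2})=o(D)$. With probability tending to $1$,
\begin{equation}\label{level}
\inf_Br_n'>-(1-\omega)(1-7/L)D.
\end{equation}

Next consider $U=\{\theta\in\Theta:|\theta-u|\leq1/(LT)\}$. On $U$ we have $\Phi(\theta-u)\geq1-4/L$, so $R_u(\theta)\leq-(1-6/L)D$ by \eqref{risk}. Modify the sample by giving the fresh signs mean $a_x\chi_x(u)$, which changes nothing on $\mathcal G$. Given $u$, each $\ell(\theta,Z_t)$ now has mean $R_u(\theta)$. These variables are nonpositively correlated: the labels are independent, signs with different labels are independent, and signs with the same label are nonpositively correlated and carry the same coefficient. Their average thus has conditional variance at most $1/n$.

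By Chebyshev's inequality, this average exceeds $R_u(\theta)+D/L$ with probability at most $L^2/(nD^2)=o(1)$. Integrate over $\theta\in U$ and apply Markov's inequality. With probability tending to $1$, for the original sample as well, there is $U'\subset U$ with $\lambda(U')\geq\lambda(U)/2$ on which
$$
r_n'\leq-(1-\omega)(1-7/L)D.
$$

When this and \eqref{level} both hold, no minimizer of $r_n'$ lies in $B$. Moreover, a monotone density is no larger on $B$ than anywhere on $U'$. In either case,
$$
\hat\rho(B)\leq\frac{\lambda(B)}{\lambda(U')}=O\Bigl(\frac{T^2\log n}n\Bigr)=o(1).
$$
So $\E\,\Ex(\hat\rho)\geq(1-o(1))D'$, uniformly over monotone estimators. Letting $L\to\infty$ and $\omega\to0$ completes the proof.
\end{proof}

\section{Discussion and perspectives}

The deterioration of the rates of \citet{AG} with the dimension is real, under their assumptions and for every estimator. Smoothness reduces it by exactly the amount given by the Sobolev embedding. Particular losses can be easier than the worst Lipschitz loss. In their quadratic autoregression example, one may take $s=2$ and $m=3$ in Propositions \ref{moments} and \ref{oracle}, which gives $(n\delta)^{-1/2}$.
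\medskip

Two questions remain open here. First, when $sq=k$, Theorem \ref{exponent} leaves a logarithmic gap, which we close only in the setting of Theorem \ref{plane}. Second, the constant in Theorem \ref{plane} concerns pairwise independent samples that need not extend to a stationary process. Concatenating blocks of length $2n$, as in Section \ref{sec-lower}, shows that the minimax order for stationary processes is still $\sqrt{\log n/n}$. That argument loses a factor $2\sqrt2$, and we do not know the exact stationary constant.

\end{document}
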